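\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Imag}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the number of variables needed to reformulate projected solutions of generalized Nash games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calder\'on and Cotrina showed that the projected solutions of a generalized Nash game in $n$ variables can be read from the equilibria of an Arrow--Debreu game in $2n$ variables. We prove that this number is optimal unless $n$ is $2$, $4$ or $8$, in which case the optimal number is $2n-1$. This holds for $n\geq2$ and all convex compact strategy sets with non-empty interior. The optimum is taken over reformulations that, like theirs, work for every norm, depend continuously on the data, use a fixed read-out map, and either reveal the point being projected or assign the norm and the original game to different players. We also consider reformulations made for a single norm, which keep the point being projected among their variables and have a continuous read-out map. For these, $n-1$ additional variables always suffice, and for each $n\geq3$ we give an example in which at least $n-2$ are necessary.
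\end{abstract}

\section{Introduction}

In a Nash game \cite{Nash}, each player minimizes a loss that is affected by the choices of the others. In the generalized games of Arrow and Debreu \cite{AD}, these choices also determine which strategies are feasible. Under continuity, convexity and compactness assumptions such a game has an equilibrium, as long as the constraint maps take their values inside the strategy sets.

Motivated by electricity markets, where this last condition can fail, Aussel, Sultana and Vetrivel \cite{ASV} introduced projected solutions. Their existence theorem was extended by Cotrina and Z\'u\~niga \cite{CZ}, Bueno and Cotrina \cite{BC}, and Castellani \emph{et al.} \cite{CGL}. Non-ordered preferences were treated in \cite{SV}, and iterative methods in \cite{AJSV}. Calder\'on and Cotrina \cite{CC} proved existence for an arbitrary norm and showed that it follows from the Arrow--Debreu theorem. To do so, they added a player whose task is to compute the projection \cite[Proposition 3.8 and Theorem 3.9]{CC}. This player controls as many variables as all the others together, so a problem in $\R^n$ becomes a game in $\R^{2n}$.

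The aim of this work is to find out how many of these variables can be saved. We consider convex compact strategy sets with non-empty interior, with $n\geq2$, and reformulations that work for all norms, depend continuously on the data and return the solution through a fixed map. We also ask for one of two further properties, both of which hold in \cite{CC}: the point being projected is returned too, or no player sees both the norm and the original game. The players and their roles are otherwise arbitrary. Theorem \ref{main} says that the least number of variables is then exactly $2n$, except for $n=2,4,8$, where it is $2n-1$. The saving comes from the complex numbers, the quaternions and the octonions. Its impossibility in other dimensions comes from Adams' theorem on the Hopf invariant \cite{Adams}. One may hope to do much better when the norm is known in advance. For reformulations that keep the point being projected among their variables and return the solution continuously, Theorem \ref{single} shows that the worst case still needs at least $2n-2$ variables.

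Questions of this type have been studied in other settings. Hurwicz \cite{Hurwicz}, Mount and Reiter \cite{MR} and Jordan \cite{Jordan} investigated the least dimension of the message space of a decentralized allocation mechanism, and we borrow from this theory the argument that exchanges private data between two instances. Vigeral and Viossat \cite{VV} bounded the number of additional players needed to represent a semi-algebraic set by a binary game. Filos-Ratsikas \emph{et al.} \cite{FHHH} embedded convex programs into fixed point problems by means of auxiliary variables. Closest in method, Chornomaz, Moran and Waknine \cite{CMW} used a Borsuk--Ulam theorem for convex relations to bound the dimension of reductions between learning problems. In our problem an argument of Borsuk--Ulam type gives the bound $2n-1$, and the main difficulty lies in the last variable. We know of no earlier lower bound for reformulations of projected solutions.

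Section \ref{preli} collects notation and topological tools. Section \ref{games} defines reformulations and then treats, in three subsections, the upper bounds, the lower bound for arbitrary norms, and the case of a single norm.

\section{Preliminaries}\label{preli}

We write $|\cdot|$ for the Euclidean norm, $B^n$ for its closed unit ball in $\R^n$, and $S^{n-1}$ for its unit sphere. Given a norm $\|\cdot\|$ and a compact set $K$, the set of points of $K$ nearest to $y$ in that norm is denoted by $P_K(y)$. A set-valued map is \emph{continuous} if it is both upper and lower semicontinuous.

Cohomology has coefficients in $\mathbb{Z}/2$, and $w_i$ denotes the $i$-th Stiefel--Whitney class. We refer to \cite{Hirsch,MS} for transversality and characteristic classes. We will use the following standard \emph{parity principle}. Consider a continuous section, with compact zero set, of a vector bundle of rank $k$ over a $(k+1)$-manifold with boundary and possibly corners. Suppose that no zero is a corner, and that the restriction to the boundary is smooth and transverse to zero near its zeros. Then the number of zeros on the boundary is even.

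The first tool is a version of the Borsuk--Ulam theorem, obtained by the usual homotopy proof.

\begin{proposition}\label{BU}
Let $l,m\geq0$, and let $h:S^m\times\R^{l+m}\to\R^{l+m}$ be continuous with $h(v,z)-z$ bounded. Then there are $v\in S^m$, $y,y'\in\R^l$ and $w\in\R^m$ such that $h(v,y,w)=h(-v,y',w)=0$.
\end{proposition}
\begin{proof}
The free involution $(v,y,y',w)\mapsto(-v,y',y,w)$ swaps the two entries of $(h(v,y,w),h(-v,y',w))$. Hence this pair is a section of a bundle of rank $2(l+m)$ over the quotient manifold, which has the same dimension. For $h_0(v,y,w)=(y,w-(v_1,\dots,v_m))$ the section has exactly one zero, and it is transverse. The linear homotopy from $h_0$ to $h$ gives a section with compact zero set. By the parity principle, the section defined by $h$ has a zero.
\end{proof}

Adams' theorem \cite{Adams} states that, in a complex $S^q\cup e^{q+n}$, the Steenrod square $Sq^n:H^q\to H^{q+n}$ vanishes unless $n\in\{1,2,4,8\}$. We need the following consequence. It is known to topologists, and we include a proof for completeness.

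\begin{proposition}\label{Hopf}
Let $n\geq2$, and let $M$ be a closed $(n-1)$-manifold with stably trivial tangent bundle. If $M$ carries a real line bundle $\lambda$ with $w_1(\lambda)^{n-1}[M]\neq0$, then $n\in\{2,4,8\}$.
\end{proposition}
\begin{proof}
We may assume that $M$ is connected. The bundle $\lambda$ is induced by a map $c:M\to\RP^{n-1}$, which has degree one modulo $2$. Let $\rho(x)\in O(n)$ be the reflection in the hyperplane $c(x)^\perp$, and fix $e\in S^{n-1}$. The map $\RP^{n-1}\to S^{n-1}$ given by $[u]\mapsto e-2\langle e,u\rangle u$, for $|u|=1$, has $-e$ as a regular value with one preimage. So $x\mapsto\rho(x)e$ has degree one modulo $2$.

Let $V$ be the bundle of rank $n$ over the suspension $\Sigma M$ with clutching function $\rho$. The degree just computed is the modulo $2$ obstruction to extending the constant section $e$, without zeros, from one cone of $\Sigma M$ over the other. Thus $w_n(V)\neq0$, and the Thom class $U$ satisfies $Sq^nU=w_n(V)U\neq0$.

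Write $\Sigma M=CM/M$, where $CM$ is the cone on $M$. The Thom space of $V$ is obtained by attaching $CM\times B^n$ to $S^n$ along the join $M*S^{n-1}\simeq\Sigma^nM$. It is therefore the mapping cone of a map $f:\Sigma^nM\to S^n$. For large $q$, the manifold $M$ embeds in $\R^{q+n-1}$ with trivial normal bundle. Collapsing the complement of a tubular neighbourhood gives a map $\alpha:S^{q+n-1}\to\Sigma^qM$ that induces an isomorphism on $H^{q+n-1}$. By naturality and stability, $Sq^n$ is non-zero in the mapping cone of $(\Sigma^{q-n}f)\circ\alpha:S^{q+n-1}\to S^q$. Adams' theorem now applies.
\end{proof}

\section{Reformulations of projected solutions}\label{games}

Consider $p$ players. Player $\nu$ has a strategy set $K_\nu\subset\R^{n_\nu}$, which throughout the paper is convex and compact with non-empty interior. Put $K=\prod_\nu K_\nu\subset\R^n$, and assume $n\geq2$. A \emph{game on $K$} is a collection $G=\{\theta_\nu,X_\nu\}_{\nu=1}^p$ of the following kind. Each constraint map $X_\nu:K\tos\R^{n_\nu}$ is continuous with non-empty convex compact values, and each loss $\theta_\nu:\R^n\to\R$ is continuous and quasi-convex in the variable of player $\nu$.

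Given a norm, a point $x\in K$ is a \emph{projected solution} of $G$ \cite{ASV} if there is $y\in\R^n$ such that $x\in P_K(y)$ and, for every $\nu$, the vector $y^\nu$ minimizes $\theta_\nu(\cdot,y^{-\nu})$ over $X_\nu(x)$. We call such a point $y$ a \emph{certificate} of $x$.

An \emph{Arrow--Debreu game in $d$ variables} is given by a splitting $\R^d=\prod_i\R^{d_i}$ among finitely many players, each of whom has
\begin{itemize}
\item a continuous constraint map $Z_i:\R^d\tos\R^{d_i}$ with bounded range and non-empty convex compact values;
\item a continuous loss on $\R^d$ that is quasi-convex in $z^i$.
\end{itemize}
A point $z$ is an \emph{equilibrium} if each $z^i$ minimizes the loss of player $i$ over $Z_i(z)$, with $z^{-i}$ held fixed. A game defined only on a product of convex compact sets is brought to this form by composing its data with the Euclidean projection onto that product.

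A family of norms or of games, indexed by a compact metric space, is called \emph{continuous} if the norms, losses and constraint maps are jointly continuous in the index and the variables, and the ranges of the constraint maps lie in a common bounded set.

Fix $K$ and a set $\mathcal{N}$ of norms on $\R^n$. A \emph{reformulation over $\mathcal{N}$ in $d$ variables} consists of a splitting of $\R^d$ among players, a \emph{read-out map} $g:\R^d\to K$, and a rule $\Gamma$. The rule assigns an Arrow--Debreu game $\Gamma(G,\|\cdot\|)$ with this splitting to each game $G$ on $K$ and each norm in $\mathcal{N}$, subject to two conditions:
\begin{enumerate}
\item[(R1)] for every equilibrium $z$ of $\Gamma(G,\|\cdot\|)$, the point $g(z)$ is a projected solution of $G$ for $\|\cdot\|$;
\item[(R2)] $\Gamma$ sends continuous families to continuous families.
\end{enumerate}
The reformulation is \emph{explicit} if there is a map $g':\R^d\to\R^n$ such that, in (R1), $g'(z)$ is always a certificate of $g(z)$. It is \emph{decentralized} if its players fall into two fixed groups, so that the losses and constraint maps of the first group depend only on $G$, and those of the second only on the norm.

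The maps $g$ and $g'$ are the same for all games and all norms in $\mathcal{N}$, but they need not be continuous. Nor do we require that every projected solution comes from an equilibrium.

In the construction of \cite[Section 3.3]{CC}, the variables are $(y,x)\in\R^n\times\R^n$. Player $\nu$ minimizes $\theta_\nu(y)$ over $y^\nu\in X_\nu(x)$, and the added player minimizes $\|y-x\|$ over $x\in K$. This is a reformulation over all norms in $2n$ variables, and it is both explicit and decentralized.

\begin{remark}
Without a fixed read-out map or without (R2), counting variables would be meaningless. A read-out map depending on the problem could simply be constant, with a solution as its value. Without (R2), a chosen solution and its certificate could be encoded in one real number through a surjection $\R\to K\times\R^n$.
\end{remark}

All these notions are preserved by translations and dilations of $\R^n$. In Subsections \ref{upper} and \ref{lower} we may therefore assume that
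\begin{equation}\label{ball}
2B^n\subset K.
\end{equation}

\subsection{Upper bounds}\label{upper}

The added player need not announce the whole projection $x$. It is enough to announce something from which $x$ can be recovered when $y$ is known.

\begin{proposition}\label{compress}
Let $\Omega\subset\R^n\times K$ be a closed set containing the graph of $P_K$ for every norm in $\mathcal{N}$. Let $A$ be a bounded continuous map from $\R^n$ to the $m\times n$ matrices, such that each $A(y)$ is injective on $\Omega(y)=\{x:(y,x)\in\Omega\}$. Then there is an explicit and decentralized reformulation over $\mathcal{N}$ in the variables $(y,w)\in\R^n\times\R^m$, with $g$ continuous and $g'(y,w)=y$. Its equilibria correspond bijectively to the pairs formed by a projected solution and a certificate of it.
\end{proposition}
\begin{proof}
The map $(y,x)\mapsto(y,A(y)x)$ is continuous, injective and proper on $\Omega$, so it is a homeomorphism onto a closed set. Tietze's theorem, followed by the Euclidean projection onto $K$, gives a continuous map $g:\R^n\times\R^m\to K$ such that $g(y,A(y)x)=x$ on $\Omega$.

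Give player $\nu$ the variable $y^\nu$, the loss $\theta_\nu(y)$ and the constraint set $X_\nu(g(y,w))$. Let an added player choose $w$ in a fixed closed ball containing all the sets $A(y)K$, with loss
\[
\theta_{p+1}(y,w)=\min_{x\in K}\big(\|y-x\|+|w-A(y)x|\big).
\]
This function is convex in $w$, and it is jointly continuous along continuous families of norms. So we obtain Arrow--Debreu games, and (R2) holds. Moreover, $\theta_{p+1}(y,w)\geq\min_{x\in K}\|y-x\|$, with equality exactly when $w\in A(y)P_K(y)$. Hence the equilibria are the points $(y,A(y)x)$ for which $x$ is a projected solution with certificate $y$.
\end{proof}

\begin{corollary}\label{division}
If $n\in\{2,4,8\}$, there is an explicit and decentralized reformulation over all norms in $2n-1$ variables.
\end{corollary}
\begin{proof}
Let $\Omega$ consist of the pairs $(y,y)$ with $y\in K$, together with the pairs $(y,x)\in\R^n\times K$ for which some unit vector $\varphi$ satisfies
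\begin{equation}\label{support}
\langle\varphi,x'\rangle\leq\langle\varphi,x\rangle\leq\langle\varphi,y\rangle\quad\text{for all }x'\in K.
\end{equation}
This set is closed. If $y\notin K$ and $x\in P_K(y)$, separating $K$ from the open ball with centre $y$ and radius $\|y-x\|$ gives \eqref{support}. So $\Omega$ contains the graph of $P_K$ for every norm.

If $y$ is interior to $K$, then $\Omega(y)=\{y\}$. Otherwise every $x\in\Omega(y)$ satisfies \eqref{support} for some $\varphi$. By \eqref{ball} we have $\langle\varphi,y\rangle>0$, so $x+ty\notin K$ for $t>0$. In both cases, no two distinct points of $\Omega(y)$ differ by a multiple of $y$.

Identify $\R^n$ with the complex numbers, the quaternions or the octonions, and put
\[
A(y)x=\frac{\Imag(\bar y x)}{1+|y|}\in\R^{n-1}.
\]
For $y\neq0$, multiplication by $\bar y$ is a linear isomorphism that sends $y$ to $|y|^2$. Thus the kernel of $A(y)$ is $\R y$, and Proposition \ref{compress} applies.
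\end{proof}

\subsection{The case of arbitrary norms}\label{lower}

Three propositions lead to the lower bound. The first one replaces equilibria by zeros of a continuous map.

\begin{proposition}\label{zeros}
Let $(\Gamma_\tau)_{\tau\in T}$ be a continuous family of Arrow--Debreu games in $d$ variables. There is a continuous map $h:T\times\R^d\to\R^d$, with $h(\tau,z)-z$ bounded, such that the zeros of $h(\tau,\cdot)$ are the equilibria of $\Gamma_\tau$.
\end{proposition}
\begin{proof}
By Berge's maximum theorem, the joint best response map $R:T\times\R^d\tos\R^d$ is upper semicontinuous. Its values are non-empty, convex and compact, and lie in some ball $\rho B^d$. Let $F$ be the closed set where $z\in R(\tau,z)$. Outside $F$, strict separation and a partition of unity give a continuous field of unit vectors $e(\tau,z)$ such that
\[
\langle e(\tau,z),z-z'\rangle>0\quad\text{for all }z'\in R(\tau,z).
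\]
Take a continuous $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,\rho]$ and to $1$ on $[\rho+1,\infty)$, and set
\[
h(\tau,z)=\min\{1,\dist((\tau,z),F)\}\,e(\tau,z)+\chi(|z|)z,
\]
with the first term equal to $0$ on $F$. This map is continuous and vanishes on $F$. Outside $F$ we have $\langle h(\tau,z),z-z'\rangle>0$ for $z'\in R(\tau,z)$, so $h(\tau,z)\neq0$.
\end{proof}

The second proposition contains the topological obstruction. Let $T=B^n\times S^{2n-1}$, and write its points as $(s,\zeta)$ with $\zeta=(\xi,\eta)\in\R^n\times\R^n$. Consider the subsets
\[
E_1=\{(s,\zeta)\in T:|s|=1,\ \eta\perp s\},\qquad E_2=\{(s,\zeta)\in T:\eta=0\},
\]
and put $E=E_1\cup E_2$ and $E_0=E_1\cap E_2$.

\begin{proposition}\label{core}
Let $h:T\times\R^d\to\R^d$ be continuous with $h(s,\zeta,z)-z$ bounded. Assume that $h(s,\zeta,\cdot)$ and $h(s,-\zeta,\cdot)$ have no common zero whenever $(s,\zeta)\in E$. Then $d\geq2n-1$, and equality is possible only if $n\in\{2,4,8\}$.
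\end{proposition}
\begin{proof}
For a fixed unit vector $s$, the vectors $\zeta$ with $(s,\zeta)\in E_1$ form a sphere of dimension $2n-2$. If $d\leq2n-2$, Proposition \ref{BU} with $l=0$, applied on a great $d$-sphere of it, yields a common zero. So $d\geq2n-1$.

Assume now that $d=2n-1$. We will construct a manifold as in Proposition \ref{Hopf}. Define
\[
L(s,\zeta)=(\xi_1,\dots,\xi_{n-1},\ \eta+\xi_ns)\in\R^{n-1}\times\R^n=\R^d.
\]
Let a bar denote the quotient by $\zeta\mapsto-\zeta$, and let $\lambda$ be the line bundle of the double cover $E\to\bar E$. For $|s|=1$, the map $L(s,\cdot)$ is a linear isometry from $\R^n\times s^\perp$ onto $\R^d$. Therefore
\[
\bar E_1\cong S^{n-1}\times\RP^{d-1},\qquad \bar E_2=B^n\times\RP^{n-1},\qquad \bar E_0=\partial\bar E_2,
\]
and on each of them $\lambda$ is the tautological bundle of the projective factor.

Put $h^\pm(s,\zeta,z)=\frac12\big(h(s,\zeta,z)\pm h(s,-\zeta,z)\big)$ and
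\[
\sigma(s,\zeta,z,t)=(1-t)\big(h^+(s,\zeta,z),h^-(s,\zeta,z)\big)+t\big(z,L(s,\zeta)\big).
\]
The first component is even in $\zeta$ and the second is odd. Thus $\sigma$ is a section of $\R^d\oplus\lambda^{\oplus d}$ over $\bar E\times\R^d\times[0,1]$. Its zero set is compact, because its first component differs from $z$ by a bounded amount. By assumption there is no zero with $t=0$. There is exactly one zero with $t=1$, namely
\[
z=0,\qquad s=0,\qquad \xi=\pm(0,\dots,0,1),\qquad\eta=0.
\]
It does not lie over $\bar E_1$, and it is a transverse zero of the restriction to $\bar E_2\times\R^d\times\{1\}$.

Let $W_i=\bar E_i\times\R^d\times(0,1)$ for $i=0,1$. After a perturbation supported in a compact subset of $\{0<t<1\}$, we may assume that the restrictions of $\sigma$ to $W_1$ and to $W_0$ are smooth and transverse to zero near their zeros. The zero set $M$ of $\sigma$ in $W_1$ is then a closed manifold, transverse to $W_0$, of dimension
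\[
(n-1)+(d-1)+d+1-2d=n-1.
\]
Since $T\RP^{d-1}\oplus\R\cong\lambda^{\oplus d}$, along $M$ we have
\[
TM\oplus\R^d\oplus\lambda^{\oplus d}\cong TW_1\cong TS^{n-1}\oplus\R^d\oplus\lambda^{\oplus d},
\]
where pull-backs are omitted from the notation. The bundle $TS^{n-1}$ is stably trivial, and hence so is $TM$.

Next we apply the parity principle on $\bar E_2\times\R^d\times[0,1]$, which has dimension $2d+1$. The zeros on its boundary are the points of $M\cap W_0$ and the single zero with $t=1$. So $M\cap W_0$ has an odd number of points.

Finally, on $E_1$ the vector $\eta$ lies in $s^\perp$ and is odd in $\zeta$. It defines a section of $\lambda\otimes TS^{n-1}$ over $W_1$ that vanishes transversely, exactly on $W_0$. The total Stiefel--Whitney class of $TS^{n-1}$ is $1$, so modulo $2$ we get
\[
w_1(\lambda)^{n-1}[M]=w_{n-1}(\lambda\otimes TS^{n-1})[M]=\#(M\cap W_0)=1.
\]
Proposition \ref{Hopf} gives $n\in\{2,4,8\}$.
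\end{proof}

The third proposition provides norms whose projections we can prescribe. For $u\in\R^n$ put
\[
\|v\|_u=|v|+3\sqrt{|u|^2|v|^2-\langle u,v\rangle^2}=|v|+3|u|\dist(v,\R u),
\]
where the distance is Euclidean. This is a norm in $v$, and it is jointly continuous in $(u,v)$.

\begin{proposition}\label{ray}
Let $x\in\partial K$, $\eta\in B^n$ and $u=x-\eta$. For the norm $\|\cdot\|_u$, we have $P_K(a)=\{x\}$ if $a$ lies on the ray $\{x+tu:t\geq0\}$, and $x\notin P_K(a)$ otherwise.
\end{proposition}
\begin{proof}
By \eqref{ball}, we have $\eta+B^n\subset K$ and $|u|\geq1$. Let $\varphi$ be a unit outer normal to $K$ at $x$. From $\eta+\varphi\in K$ we get $\langle\varphi,u\rangle\geq1$.

Let $a=x+tu$ with $t\geq0$, and let $x'\in K$. Write $a-x'=\alpha u+b$ with $b\perp u$. The inequality $\langle\varphi,a-x'\rangle\geq t\langle\varphi,u\rangle$ gives $\alpha+|b|\geq t$. Hence
\[
\|a-x'\|_u\geq(\alpha+3|b|)|u|\geq t|u|=\|a-x\|_u.
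\]
Equality forces $b=0$ and $\alpha=t$, that is, $x'=x$.

Now let $a$ lie off the ray, and write $a-x=\alpha u+b$ with $b\perp u$. If $b=0$, then $\alpha<0$, and $x-\varepsilon u\in K$ is nearer to $a$ than $x$ for small $\varepsilon>0$. If $b\neq0$, replace $x$ by $(1-\varepsilon)x+\varepsilon(\eta+b/|b|)\in K$. For small $\varepsilon>0$, the first term of $\|a-x\|_u$ grows by at most $\varepsilon(|u|+1)\leq2\varepsilon|u|$, while the second decreases by $3\varepsilon|u|$.
\end{proof}

For $a\in\R^n$, let $G_a$ be the game with $\theta_\nu\equiv0$ and $X_\nu\equiv\{a^\nu\}$. Its projected solutions are the points of $P_K(a)$, and their only certificate is $a$. These games are enough to prove our main result.

\begin{theorem}\label{main}
Let $n\geq2$, and let each $K_\nu$ be convex and compact with non-empty interior. Among the reformulations over all norms that are explicit or decentralized, the least number of variables is
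\[
\begin{cases}
2n-1,&\text{if }n\in\{2,4,8\},\\
2n,&\text{otherwise}.
\end{cases}
\]
The minimum is attained by a reformulation that has both properties and adds one player.
\end{theorem}
\begin{proof}
The upper bounds are given by \cite[Proposition 3.8]{CC} and Corollary \ref{division}.

Consider an explicit or decentralized reformulation in $d$ variables. Let $\beta:B^n\to K$ be the radial homeomorphism, which preserves each ray from the origin and maps $S^{n-1}$ onto $\partial K$. For $(s,\zeta)\in T$ define
\begin{gather*}
q=(1+|\eta|)s+\xi,\qquad t=\max\{0,|q|-1\},\qquad x=\beta\Big(\frac{q}{1+t}\Big),\\
u=x-\eta,\qquad a=x+tu.
\end{gather*}
The problems $(G_a,\|\cdot\|_u)$ form a continuous family indexed by $T$. Each of them has $x$ as its only projected solution. This is clear if $t=0$. If $t>0$, then $x\in\partial K$ and Proposition \ref{ray} applies.

Fix $(s,\zeta)\in E$, and use the subscripts $\pm$ for the objects associated with $(s,\pm\zeta)$. By (R2) and Propositions \ref{zeros} and \ref{core}, it suffices to show that $\Gamma(G_{a_+},\|\cdot\|_{u_+})$ and $\Gamma(G_{a_-},\|\cdot\|_{u_-})$ have no common equilibrium.

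Suppose that $z$ is one. Then $x_+=g(z)=x_-$, and we denote this point by $x$. We claim that
\begin{equation}\label{cross}
x\in P_K(a_+)\cap P_K(a_-)\quad\text{for each of the norms }\|\cdot\|_{u_+}\text{ and }\|\cdot\|_{u_-}.
\end{equation}
In the explicit case this holds because $a_+=g'(z)=a_-$. In the decentralized case, the players of the first group are playing best responses at $z$ for both games, and those of the second group are doing so for both norms. So $z$ is also an equilibrium of $\Gamma(G_{a_+},\|\cdot\|_{u_-})$ and of $\Gamma(G_{a_-},\|\cdot\|_{u_+})$, and (R1) gives \eqref{cross}.

Put $q_0=\beta^{-1}(x)$, so that $q_\pm=(1+t_\pm)q_0$. Taking the average, we obtain
\begin{equation}\label{average}
(1+|\eta|)s=\Big(1+\frac{t_++t_-}{2}\Big)q_0.
\end{equation}
Note that $|q_0|\leq1$, with equality if $t_+$ or $t_-$ is positive.

If $\eta=0$, then $\xi\neq0$, so $q_+\neq q_-$ and $t_+\neq t_-$. Hence $t_++t_->0$, and \eqref{average} gives $|s|>1$, which is impossible.

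If $\eta\neq0$, then $|s|=1$ and $\eta\perp s$. Now \eqref{average} gives $t_++t_->0$ and $q_0=s$. Thus $x\in\partial K$ is a positive multiple of $s$. By symmetry we may assume $t_+>0$. By \eqref{cross} and Proposition \ref{ray}, the vector $a_+-x=t_+(x-\eta)$ is a multiple of $u_-=x+\eta$. This is also impossible, since $x$ and $\eta$ are non-zero and orthogonal.
\end{proof}

\begin{example}
Suppose that each player chooses a number in $[-1,1]$. For two players, the added player only has to announce the number $(y_1x_2-y_2x_1)/(1+|y|)$. For $2,3,\dots,9$ players, the minimum in Theorem \ref{main} is $3,6,7,10,12,14,15,18$, respectively.
\end{example}

\begin{remark}
The losses in \cite{CC} are only assumed to be pseudo-continuous. Theorem \ref{main} is unchanged if such losses are admitted in both kinds of games, with the same notion of continuous family. Indeed, Proposition \ref{compress} does not alter the original losses, and the lower bound uses only the games $G_a$.
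\end{remark}

\subsection{The case of a single norm}

We now fix one norm, so that the read-out map may be designed for it. We say that a reformulation over this norm \emph{adds $m$ variables} if its variables are $(y,w)\in\R^n\times\R^m$, its read-out map $g$ is continuous, and $y$ is a certificate of $g(y,w)$ at every equilibrium.

If the norm is strictly convex, then $P_K$ is single-valued and Proposition \ref{compress} applies with $m=0$. This is the situation in the proof of \cite[Theorem 3.5]{CC}. For other norms almost all of the $n$ added variables may be needed. The example rests on the following fact from linear algebra, whose proof uses the pole placement argument of control theory. We denote the standard basis of $\R^{k+1}$ by $e_0,\dots,e_k$.

\begin{proposition}\label{matrices}
Let $k\geq1$ and $\delta>0$. There are symmetric matrices $H_1,H_2$ of order $k+1$ and linear maps $J_1,J_2:\R^k\to\R^{k+1}$ such that
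\begin{enumerate}
\item $H_1$ is positive semidefinite, $H_1e_k=0$, and $H_2$ is positive definite;
\item $H_1J_1=H_2J_2$;
\item $|J_1v-(0,v)|\leq\delta|v|$ and $|J_2v+(0,v)|\leq\delta|v|$ for all $v\in\R^k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $N$ be an endomorphism of the span of $e_0,\dots,e_{k-1}$ with $Ne_i=-e_i+\frac\delta2e_{i-1}$ for $1\leq i<k$. Then $\frac2\delta(N+I)$ is a companion matrix whose first column is still free, so its characteristic polynomial can be prescribed. Choose $Ne_0$ so that $N$ has eigenvalues $1,\dots,k$. Take $0<\kappa\leq\delta$ with $\kappa|Ne_0|\leq\delta/2$, and define $C$ on $\R^{k+1}$ by
\[
Ce_0=Ne_0-\kappa^{-1}e_k,\qquad Ce_i=Ne_i\quad(1\leq i<k),\qquad Ce_k=0.
\]
This map is block triangular with eigenvalues $0,1,\dots,k$. Write $C=S\Lambda S^{-1}$ with $\Lambda$ diagonal, and put
\[
H_2=S^{-\top}S^{-1},\qquad H_1=H_2C=S^{-\top}\Lambda S^{-1},\qquad J_1v=(\kappa v_k,v),\qquad J_2=CJ_1.
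\]
Items 1 and 2 and the estimate for $J_1$ are immediate. The estimate for $J_2$ follows from
\[
J_2v+(0,v)=\kappa v_kNe_0+\frac\delta2\sum_{i=1}^{k-1}v_ie_{i-1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{single}
Let $n\geq2$, and consider convex compact strategy sets with non-empty interior.
\begin{enumerate}
\item For every $K$ and every norm, there is a reformulation over that norm which adds $n-1$ variables.
\item If $n\geq3$, there are strategy sets $K_1\subset\R^{n-1}$ and $K_2\subset\R$ and a norm on $\R^n$ such that no reformulation over that norm adds fewer than $n-2$ variables.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Ewald, Larman and Rogers \cite{ELR} proved that the directions of the segments in the boundary of a convex body in $\R^n$ form a set of $\sigma$-finite $(n-2)$-dimensional Hausdorff measure. So some line through the origin is parallel to no segment in the unit sphere of the norm. Let $A:\R^n\to\R^{n-1}$ be linear with this line as kernel. Each $P_K(y)$ is a point or a convex subset of a sphere, so $A$ is injective on it. Proposition \ref{compress} applies with $\Omega$ equal to the graph of $P_K$.

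2. Put $k=n-2$ and $D=[-2,2]^{k+1}$. We write the points of $\R^n$ as $(r,q)$ with $r\in\R$ and $q=(q_0,\dots,q_k)$. We will arrange that $P_K$ sends smaller and smaller $(k-1)$-spheres, converging to one point, onto sets that converge to a unit sphere.

For $j\geq1$ let $t_j=2^{-j}$, and take $H_i^j$ and $J_i^j$, $i=1,2$, from Proposition \ref{matrices} with $\delta=t_j/20$. Define the convex functions
\[
f_i^j(q)=2t_jq_0-t_j^2+\big\langle H_i^j(q-t_je_0),\,q-t_je_0\big\rangle.
\]
Multiplying $H_1^j$ and $H_2^j$ by the same small positive number, we may assume that the last term is at most $t_j^2/100$ on $D$. Then $f_i^j\to0$ uniformly on $D$. The functions $f_i=\sup_jf_i^j$ are therefore convex and continuous on $D$, and they satisfy $|f_i|<3$. Moreover, $f_1$ does not depend on $q_k$.

We claim that $f_i=f_i^j$ on the slab $D_j=\{q\in D:|q_0-t_j|\leq t_j/10\}$. Let $l\neq j$ and $\mu=\max\{t_j,t_l\}$. Since $|t_j-t_l|\geq\mu/2$, for $q\in D_j$ we have
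\[
f_i^j(q)-f_i^l(q)\geq(q_0-t_l)^2-(q_0-t_j)^2-\frac{t_l^2}{100}\geq\frac{16-1-1}{100}\,\mu^2>0,
\]
which proves the claim. Now set
\begin{align*}
K&=\{(r,q):q\in D,\ -3\leq r\leq-f_1(q)\},\\
U&=\{(r,q):q\in D,\ f_2(-q)-3\leq r\leq3-f_2(q)\}.
\end{align*}
Both sets are convex and compact with non-empty interior. The first has the form $K_1\times[-2,2]$. The second is symmetric, and we take it as the unit ball of the norm.

For $v\in S^{k-1}$, the points $q=t_je_0+J_1^jv$ and $q'=t_je_0+J_2^jv$ are interior to $D_j$. Since $H_1^jJ_1^j=H_2^jJ_2^j$, we have $\nabla f_1(q)=\nabla f_2(q')$. Put
\[
x_j(v)=(-f_1(q),q),\qquad b_j(v)=(3-f_2(q'),q'),\qquad a_j(v)=x_j(v)+b_j(v).
\]
The linear functional $\varphi$ given by the vector $(1,\nabla f_1(q))$ attains its maximum over $K$ at $x_j(v)$. It attains its maximum over $U$ only at $b_j(v)$, because $f_2$ is strictly convex near $q'$. If $x'\in K$ and $a_j(v)-x'\in U$, then $\varphi(a_j(v)-x')\geq\varphi(b_j(v))$, which forces $x'=x_j(v)$. Hence
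\[
P_K(a_j(v))=\{x_j(v)\}.
\]
By item 3 of Proposition \ref{matrices}, as $j\to\infty$ we have, uniformly in $v$,
\begin{equation}\label{limits}
x_j(v)\to(0,0,v)\qquad\text{and}\qquad a_j(v)\to a_\infty=(3,0,\dots,0).
\end{equation}

Suppose that some reformulation adds $m\leq k-1$ variables, and regard $S^m$ as a great sphere of $S^{k-1}$. Apply Proposition \ref{zeros} to the games $\Gamma(G_a,\|\cdot\|)$, with $a$ in a closed ball containing all the points $a_j(v)$, and let $h$ be the resulting map. For each $j$, apply Proposition \ref{BU} to $(v,y,w)\mapsto h(a_j(v),y,w)$. We get $v_j\in S^m$ and equilibria for the two parameters $a_j(\pm v_j)$ that have the same second component $w_j$. Their first components are certificates, so they equal $a_j(\pm v_j)$. By (R1),
\[
g(a_j(v_j),w_j)=x_j(v_j)\qquad\text{and}\qquad g(a_j(-v_j),w_j)=x_j(-v_j).
\]
The zeros of $h$ are bounded, so along a subsequence $(v_j,w_j)\to(v,w)$ with $|v|=1$. From \eqref{limits} and the continuity of $g$ we obtain $(0,0,v)=g(a_\infty,w)=(0,0,-v)$, a contradiction.
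\end{proof}

\section*{Conclusions}

For $n\geq2$ and convex compact strategy sets with non-empty interior, the construction of Calder\'on and Cotrina uses the fewest possible variables among explicit or decentralized reformulations over all norms. The only exceptions are the dimensions $2$, $4$ and $8$, where exactly one variable can be saved. For a single norm and $n\geq3$, the worst-case number of added variables is either $n-2$ or $n-1$, and we have not decided which. We also leave open whether Theorem \ref{main} extends to reformulations that are neither explicit nor decentralized.

\end{document}
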